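# Rate–adaptive inference in maximum score models when smoothness is unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smoothing improves on the $\sqrt[3]{n}$ rate of the maximum score estimator, but the resulting confidence sets fail if the smoothness of the population objective function is overstated. We construct confidence sets that learn this smoothness from the data. The regressor density and the heteroskedasticity may be arbitrary measurable functions, subject to upper and lower bounds. All regressors but one are bounded, and the conditional error distribution function has a known number $m\ge2$ of bounded derivatives in the error argument. Coverage is uniform over slopes and nuisance functions, on average over the intercept in every window of a chosen length $\delta_n$, which may tend to zero. If the objective function happens to have $s+2\le m+1$ derivatives, the diameter is of order
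$$\max\big[n^{-(s+1)/(2s+3)},\ \min\{n^{-1/3},(n\delta_n)^{-1/2}\}\big],$$
with no logarithmic loss. We prove that this order is optimal over our smoothness classes for every $s$ and every $\delta_n$, and that adaptation to $m$ is impossible.

**Keywords and Phrases:** Maximum Score; Adaptive Confidence Sets; Bandwidth Choice; Placebo Tests.

**JEL Classification Codes:** C12; C14; C25.

## 1. Motivation

This paper determines how far confidence sets in maximum score models can adapt to unknown smoothness. The leading case is the binary choice model of Manski (1975). One observes regressors $x=(a,w)$ and the outcome
$$\mathbb 1(u\le\tau+\beta^\top w-a),\qquad \operatorname{Med}(u\mid x)=0, \tag{1}$$
and wants to draw inference on $\theta=(\tau,\beta^\top)^\top$. The maximum score estimator converges at the rate $\sqrt[3]{n}$ (Kim and Pollard, 1990).

Jun, Pinkse, and Wan (2015, JPW hereafter) show that the smoothness of a single function, the population objective function $Q$, governs how much faster one can go. If $Q$ has $s+2$ derivatives, their Laplace estimator has an error of order $n^{-(s+1)/(2s+3)}$. Horowitz (1992) obtains the same order under conditions on the primitives. JPW also give an inference procedure that adapts to the amount of smoothing the user has chosen. It does not adapt to $s$: the bias must be negligible or removed, and either requires that $s$ be known. As JPW note, citing Pollard (1993), overstating $s$ produces excess bias. One would like the data to choose the amount of smoothing without invalidating inference.

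If coverage must be uniform over all distributions, this cannot be done. The reason goes back to Low (1997): a small irregularity at the point of interest moves the parameter and cannot be detected. In (1), however, such an irregularity requires a coincidence. The joint distribution of $(x,u)$ must be irregular exactly along the hyperplane $a=\tau+\beta^\top w$, and a small change in the intercept moves the hyperplane away.

This suggests a small relaxation. Let $\nu$ collect everything other than the intercept, that is, the slopes and the distribution of $(x,u)$. We call confidence sets $\mathcal C_n$ for a linear function $R\theta$ *$\delta_n$–honest* at level $1-\alpha$ if
$$\limsup_{n\to\infty}\ \sup_\nu\ \sup_{I:\,|I|=\delta_n}\ \frac1{\delta_n}\int_I\mathbb P_{\tau,\nu}(R\theta\notin\mathcal C_n)\,d\tau\le\alpha, \tag{2}$$
where $I$ ranges over intervals of intercept values. No nuisance function in the model is excluded, and the worst one may change with $n$ and $I$. No slope is excluded either, so (2) applies to tests of zero restrictions.

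Our main result is that the optimal diameter subject to (2), at smoothness $s$, is of order
$$\ell_n(s)=\max\big[n^{-(s+1)/(2s+3)},\ \min\{n^{-1/3},(n\delta_n)^{-1/2}\}\big],\qquad 0\le s\le m-1, \tag{3}$$
and that one procedure attains it for all $s$ at once. Here $m$ is the known number of derivatives of the error distribution function in $u$. We also need the boundedness conditions of section 3, but no continuity in $x$. There are three regimes.

1. If $\delta_n\le n^{-1/3}$, no adaptation is possible.
2. If $n^{-1/3}\le\delta_n\le n^{-1/(2m+1)}$, adaptation is possible down to the diameter $(n\delta_n)^{-1/2}$ and no further.
3. If $\delta_n\ge n^{-1/(2m+1)}$, not knowing $s$ costs nothing in rate.

For example, take a probit model whose scale function is measurable and bounded away from zero and infinity. Then any $m$ can be used. For every $\epsilon>0$ we obtain sets that satisfy (2) with $\delta_n\to0$ and have diameter $O_p(n^{-1/2+\epsilon})$ whenever $Q$ is smooth enough.

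Existing inference methods for (1) make one of two choices. Subsampling (Delgado, Rodríguez–Poo, and Wolf, 2001), the reshaped bootstrap (Cattaneo, Jansson, and Nagasawa, 2020) and finite sample tests (Rosen and Ura, 2025) do not exploit additional smoothness. Horowitz (1992), JPW, and Chen, Gao, and Wen (2025) obtain faster rates by assuming it, and Liu, Liu, Sasaki, and Wan (2026) obtain the $\sqrt n$ rate under further restrictions on the model. Optimal estimation rates for known smoothness are in Horowitz (1993) and Chen and Khan (2003). Kotlyarova and Zinde–Walsh (2006) and Feng, Ning, and Zhao (2022) study point estimation when smoothness is unknown. To our knowledge, no earlier confidence set for (1) has a coverage guarantee without smoothness in $x$ and also attains the faster rates when smoothness is present.

Relaxing coverage is an old idea in nonparametric regression. Wahba (1983), Hall and Horowitz (2013), and Cai, Low, and Ma (2014) ask for coverage at most evaluation points; see also Armstrong, Kolesár, and Plagborg–Møller (2022). There, honesty over a whole smoothness class permits adaptation only up to twice the baseline smoothness. The same limit appears for confidence balls (Robins and van der Vaart, 2006; for binary regression, Aronow and Lopatto, 2026). From a baseline of $n^{-1/3}$ it would stop us at $n^{-2/5}$. Wider adaptation has been obtained by removing functions from the model, as in Giné and Nickl (2010). Model (1) escapes the limit for a reason explained in section 2.

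Our procedure borrows two devices. Placebo locations, justified by regarding the true location as a typical one, are used for regression kinks by Ganong and Jäger (2018). Increasing a bandwidth until a test fails is due to Lepski (1990).

We smooth with a kernel, whose bandwidth plays the role of JPW's $1/\alpha_n$. We make no claims about the Laplace estimator itself or about JPW's $\eta$ class. Our tuning constants are chosen for the proofs and are too conservative to recommend at ordinary sample sizes.

Section 2 explains the idea. Section 3 gives the model and the procedure, section 4 its coverage and diameter, and section 5 the lower bounds. Section 6 lists applications. Proofs are in the appendices.

## 2. Sketch

This section is informal. Suppose that there are no slopes and that a centered outcome $y$ has conditional mean $(\tau-a)\Gamma(a)$. Let $f$ be the density of $a$ and let $\phi=\Gamma f$, which may be very irregular. With $K_h(u)=K(u/h)/h$, the smoothed score at the true value is the sample mean of $yK_h(\tau-a)$. Its standard deviation is of order $(nh)^{-1/2}$, and its expectation is
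$$B_h(\tau)=\int uK_h(u)\phi(\tau-u)\,du .$$
We want the largest $h$ for which this bias is small relative to $(nh)^{-1/2}$. The data say little about $B_h(\tau)$, because near $\tau$ the function $\phi$ is multiplied by $\tau-a$, which is almost zero.

Now take a placebo intercept $t$ at a distance of order $\rho\gg h$ from $\tau$. The sample mean of $y(t-a)K_h(t-a)$ has standard deviation of order $h(nh)^{-1/2}$ and expectation
$$(\tau-t)B_h(t)+\int u^2K_h(u)\phi(t-u)\,du . \tag{4}$$
This is affine in $\tau$. Its slope $B_h(t)$ is the bias that would have arisen had the intercept been $t$. So, for most $\tau$, the size of (4) is at least of order $\rho|B_h(t)|$. The bias at a placebo is therefore detectable when it is only a fraction $h/\rho$ of a standard error. In ordinary regression there is no such amplification, and the bias involves all scales finer than $h$ as well.

We increase $h$ until a small fraction of the placebos show bias. The true intercept is one of the points in the window, so it can be among the biased points for only a small fraction of its possible values. The sets of biased points are made increasing in $h$. This avoids a union bound over bandwidths, and hence a logarithmic loss.

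In general, the analog of (4) is approximately a polynomial in $\tau$. Lemma B.1 expresses the bias through coefficients of such polynomials. It uses only that the conditional mean vanishes on the true hyperplane whatever the intercept is. Lemma B.2 then uses the fact that a polynomial with a large coefficient is small only on a small set.

## 3. Model and procedure

Let $x=(a,w)$ with $a\in\mathbb R$ and $w\in[-1,1]^{p-1}$, and let $z=(1,w^\top)^\top$. For $\vartheta=(t,b)\in\mathbb R^p$ write $v(\vartheta)=\vartheta^\top z-a$. The true value is $\theta=(\tau,\beta)\in\Theta=[-1,1]^p$. The outcome $y\in[-1,1]$ satisfies
$$\mathbb E_{\tau,\nu}(y\mid x)=G\{v(\theta),x\}. \tag{5}$$
A *structure* $\nu$ consists of $\beta$, the distribution of $w$, a conditional density $f(a|w)$, a measurable function $G$, and conditional distributions of $y$ that satisfy (5) and are measurable in $\tau\in[-1,1]$. In (1), take $y$ to be twice the outcome minus one, so that $G(u,x)=2F_{u|x}(u|x)-1$.

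Fix $L\ge1$ and an integer $m\ge2$. The model consists of all structures that satisfy the following conditions.

**Assumption.**

A. $\mathbb E zz^\top\ge I_p/L$, $f\le L$, and $f(a|w)\ge1/L$ for $|a|\le p+1$;

B. $G(0,x)=0$ and $uG(u,x)\ge|u|\min(|u|,1)/L$ for all $u,x$;

C. for all $x$, $G(\cdot,x)$ has $m$ continuous derivatives, each bounded by $L$ in absolute value;

D. $\mathbb E_{\tau,\nu}(y^2\mid x)\ge1/L$ whenever $|v(\theta)|\le1$. □

Assumptions A and B are uniform versions of the usual conditions for the $\sqrt[3]n$ rate. Assumption D is automatic in (1). Assumption C concerns only the first argument of $G$, and theorem 3 shows that it cannot be dispensed with. In (2), $\nu$ ranges over this model, $I\subset[-1,1]$, and $0<\delta_n\le1$.

We next define the smoothness to which the procedure adapts. Let
$$Q(\vartheta)=\mathbb E_{\tau,\nu}\big[y\mathbb 1\{v(\vartheta)\ge0\}\big],\qquad V(\vartheta)=\mathbb E\big\{zz^\top\Gamma(\vartheta^\top z,w)f(\vartheta^\top z|w)\big\},$$
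where $\Gamma(x)=G\{v(\theta),x\}/v(\theta)$, read as $\partial_uG(0,x)$ if $v(\theta)=0$.

Write $s>0$ as $s=i+\gamma$ with $i$ an integer and $0<\gamma\le1$. A function is *$s$–smooth* if its derivatives up to order $i$ are bounded by $L$, and those of order $i$ are $\gamma$–Hölder with constant $L$. Let $\mathcal S_s$ be the set of pairs $(\tau,\nu)$ for which, on the cube $\|\vartheta-\theta\|_\infty\le1/L$, at least one of the following holds:

(a) the entries of $t\mapsto V(t,b)$ are $s$–smooth for each $b$;

(b) $Q$ is $(s+2)$–smooth.

Let $\mathcal S_0$ be the set of all pairs. Condition (b) is a uniform version of JPW's assumption. Condition (a) holds if $\Gamma f$ is $s$–smooth in $a$, which is a condition of the type used by Horowitz (1992).

We have $2n$ i.i.d. observations, split into two halves. Fix an infinitely differentiable $K$ supported in $[-1,1]$ with
$$\int K(u)\,du=1,\qquad \int u^jK(u)\,du=0\quad(1\le j\le2m-2).$$
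From the first half compute
$$\hat T_{j,h}(\vartheta)=\frac1{nh}\sum_{i\le n}y_iz_i\,v_i(\vartheta)^jK\{v_i(\vartheta)/h\},\qquad j=0,\dots,m-1,$$
and the symmetric matrix $\hat J_h(\vartheta)=\partial_{\vartheta^\top}\hat T_{0,h}(\vartheta)$. From the second half compute
$$\check S_h(\vartheta)=\frac1{nh}\sum_{i>n}y_iz_iK\{v_i(\vartheta)/h\},\qquad \check\Sigma_h(\vartheta)=\frac1{nh}\sum_{i>n}y_i^2z_iz_i^\top K^2\{v_i(\vartheta)/h\}.$$

The inputs are $m$, $\delta_n$, and a number $M\in[2,n^{1/6}]$ that controls the coverage error. Put
$$\rho=\min\{\delta_n,n^{-1/(2m+1)}\},\qquad \lambda_{j,h}=M^{-m}\rho^j(nh)^{-1/2},$$
$$\mathcal H=\{2^iM^6n^{-1/3}:i=0,1,\dots\}\cap(0,\rho M^{-m-1}].$$
Let $R$ be a $k\times p$ matrix with orthonormal rows. The confidence set $\mathcal C$ for $R\theta$ is built in three steps.

*Step 1: pilot.* Let $\tilde\theta=(\tilde\tau,\tilde\beta)$ be a measurable maximizer of $\sum_{i\le n}y_i\mathbb 1\{v_i(\vartheta)\ge0\}$ over $\Theta$. Let $\mathcal B$ be the closed ball of radius $Mn^{-1/3}$ around $\tilde\theta$.

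*Step 2: placebos.* Call $t$ *flagged at* $h\in\mathcal H$ if
$$\sup_{\|b-\tilde\beta\|\le Mn^{-1/3}}\|\hat T_{j,h}(t,b)\|>\lambda_{j,h}\quad\text{for some }1\le j\le m-1 .$$
Let $\hat F_h$ be the set of $t\in[\tilde\tau-2\rho,\tilde\tau+2\rho]$ that are flagged at some element of $\mathcal H$ not exceeding $h$. Let $\hat h$ be the largest $h\in\mathcal H$ for which the Lebesgue measure $|\hat F_h|$ is at most $\rho/M$. Let $\mathcal A$ be the event that $\hat h$ exists and $\hat J=\hat J_{\hat h}(\tilde\theta)$ is invertible.

*Step 3: the set.* On $\mathcal A$, let $\hat\theta=\tilde\theta-\hat J^{-1}\check S_{\hat h}(\tilde\theta)$ and $\hat\Omega=R\hat J^{-1}\check\Sigma_{\hat h}(\tilde\theta)\hat J^{-1}R^\top$, and use the Wald set
$$\mathcal C=\big\{\omega\in R\mathcal B:\ n\hat h\,(R\hat\theta-\omega)^\top\hat\Omega^{-1}(R\hat\theta-\omega)\le\chi^2_{k,1-\alpha}\big\}.$$
Off $\mathcal A$, invert a score test with bandwidth $h_0=n^{-1/3}/M$:
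$$\mathcal C=\big\{R\vartheta:\ \vartheta\in\mathcal B,\ \ nh_0\,\check S_{h_0}(\vartheta)^\top\check\Sigma_{h_0}(\vartheta)^{-1}\check S_{h_0}(\vartheta)\le\chi^2_{p,1-\alpha}\big\}.$$
A quadratic form involving the inverse of a singular matrix is read as $+\infty$.

## 4. Inference

Let $\varepsilon_n(\tau,\nu)=\mathbb P_{\tau,\nu}(R\theta\in\mathcal C)-(1-\alpha)$ be the coverage error. The first theorem uses no smoothness in $x$.

**Theorem 1.** *There is a constant $C$, depending only on $(p,m,L,K)$, with the following property. For all $n$, all $M\in[2,n^{1/6}]$, all $\nu$ satisfying assumptions A to D, and all intervals $I\subset[-1,1]$ with $|I|\ge\rho$,*

*(i)* $\displaystyle\frac1{|I|}\int_I\max\{-\varepsilon_n(\tau,\nu),0\}\,d\tau\le\frac CM$;

*(ii)* $\displaystyle\frac1{|I|}\int_I|\varepsilon_n(\tau,\nu)|\,d\tau\le\frac CM+\frac{\mathbb 1(k<p)}{|I|}\int_I\mathbb P_{\tau,\nu}(\mathcal A^c)\,d\tau$.

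*Proof.* See appendix B. □

This is stronger than (2), because overcoverage at one intercept cannot offset undercoverage at another. By Markov's inequality, the intercepts at which coverage falls short by more than $M^{-1/2}$ fill at most a fraction $CM^{-1/2}$ of any window. The last term in (ii) reflects the fact that projecting the score set is conservative.

Theorem 1 also gives convergence at fixed intercepts. Round $n$ down to a power of two before running the procedure, and take $M=(\log n)^2$ and $k=p$. The bounds in (ii) with $I=[-1,1]$ are summable along powers of two. So for every $\nu$, coverage converges to $1-\alpha$ at almost every $\tau$.

**Theorem 2.** *Let assumptions A to D hold and let $M\in[2,n^{1/6}]$.*

*(i) The diameter of $\mathcal C$ never exceeds $2Mn^{-1/3}$.*

*(ii) For $0<s\le m-1$ there are $C$ and $n_0$, depending only on $(p,m,L,K,\alpha,s)$, such that for all $n\ge n_0$, $\Lambda\ge M$, and $(\tau,\nu)\in\mathcal S_s$,*
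$$\mathbb P_{\tau,\nu}\big\{\operatorname{diam}\mathcal C>C\Lambda^{(m+p+9)/2}\,\ell_n(s)\big\}\le C/\Lambda .$$
*Moreover, $\mathbb P_{\tau,\nu}(\mathcal A^c)\le C/\Lambda$ if*
$$\min\{\delta_n,n^{-1/(2s+3)}\}\ge2\Lambda^{m+p+7}n^{-1/3}. \tag{6}$$

*(iii) For $(\tau,\nu)\in\mathcal S_{m-1}$, the bounds of theorem 1 hold at $\tau$ itself, without averaging.*

*Proof.* See appendix C. □

There are two ways to use these results.

- With a large fixed $M$ and nominal level $1-\alpha+C/M$, the set is $\delta_n$–honest at level $1-\alpha$. Its diameter is $O_p\{\ell_n(s)\}$ uniformly on $\mathcal S_s$, for every $s\in[0,m-1]$. This choice requires a bound on $L$.
- With $M\to\infty$ slowly, no bound on $L$ is needed, and the averaged coverage error of the joint set vanishes. The diameter then exceeds $\ell_n(s)$ by a factor that grows as slowly as desired.

Part (iii) shows that the conventional guarantee is retained. If the highest smoothness entertained does hold, no intercept is exceptional. Under less smoothness a particular intercept can be exceptional, and the next section shows that any adaptive procedure must allow this.

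## 5. Optimality

Let $\nu_0$ be the homoskedastic logit structure with $y\in\{-1,1\}$, $G(u,x)=\tanh u$, $\beta=0$, and $x$ uniform on $[-p-1,p+1]\times[-1,1]^{p-1}$. Its objective function is infinitely differentiable near $\theta$.

**Theorem 3.** *There is an $L_0=L_0(p,m)$ such that the following holds for $L\ge L_0$. For each $\zeta>0$ and $s\in[0,m-1]$ there is an $\epsilon>0$ such that, for every unit vector $e$, every sequence $\delta_n\in(0,1]$, and all sets $\mathcal C_n$ that are $\delta_n$–honest for $e^\top\theta$ at level $1-\alpha$,*

*(i)* $\displaystyle\liminf_{n\to\infty}\frac1{\delta_n}\int_{-\delta_n/2}^{\delta_n/2}\mathbb P_{\tau,\nu_0}\{\operatorname{diam}\mathcal C_n\ge\epsilon\ell_n(m-1)\}\,d\tau\ge1-2\alpha-\zeta$;

*(ii)* $\displaystyle\liminf_{n\to\infty}\sup_{(\tau,\nu)\in\mathcal S_s}\mathbb P_{\tau,\nu}\{\operatorname{diam}\mathcal C_n\ge\epsilon\ell_n(s)\}\ge1-2\alpha-\zeta$.

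*Proof.* See appendix D. □

For $\alpha<1/2$, theorems 1 to 3 together show that (3) is the optimal order for each coefficient. Three consequences deserve mention.

First, the window cannot be shortened for free. By (i), a diameter $\ell=o(n^{-1/3})$ requires $\delta_n$ to be at least of order $1/(n\ell^2)$, even at the logit model. Uniformly valid sets are $\delta_n$–honest for every $\delta_n$, so they cannot improve on $n^{-1/3}$.

Second, smoothness in $x$ can be learned, but smoothness in $u$ cannot. By (i), no choice of window allows a diameter of smaller order than $n^{-m/(2m+1)}$, although the logistic distribution is infinitely smooth.

Third, averaging does not make the problem trivial. By (ii) with $s=0$, sets whose diameter is $o_p(n^{-1/3})$ uniformly over the model violate (2) even for $\delta_n=1$. To improve on $n^{-1/3}$, the diameter has to respond to the data.

## 6. Applications

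In each example, assumption A is imposed on the regressors.

**[a] Binary choice under a quantile restriction.** Replace the median restriction in (1) by $F_{u|x}(0|x)=\kappa\in(0,1)$. Let $y$ be the outcome minus $\kappa$, so that $G=F_{u|x}-\kappa$. Assumptions B and C hold, for $L$ large enough, if the conditional error density is bounded away from zero near zero and is uniformly bounded together with $m-1$ continuous derivatives in $u$. Assumption D holds because $|y|\ge\min(\kappa,1-\kappa)$.

**[b] Heteroskedastic probit and logit.** In [a], let $u=\sigma(x)u^*$ with $u^*$ normal or logistic and independent of $x$. If $\sigma$ is measurable and bounded away from zero and infinity, assumptions B to D hold for every $m$, with $L$ depending on $m$. If $\sigma$ and $f$ are also $s$–smooth in $a$, then condition (a) holds after enlarging $L$.

**[c] Panels with fixed effects** (Manski, 1987). The outcomes are $\mathbb 1(u_1\le\iota)$ and $\mathbb 1\{u_2\le\iota+v(\theta)\}$. Here $\iota$ is the first period index including the fixed effect, $x$ contains the differenced regressors, and $\tau$ is the time effect. Given the regressors and the fixed effect, $u_1$ and $u_2$ have a common distribution function $F$. Let $y$ be the change in the outcome, so that
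$$G(u,x)=\mathbb E\{F(\iota+u)-F(\iota)\mid x\}.$$
Assumption C holds if $F$ has $m$ continuous, uniformly bounded derivatives, however the fixed effect depends on the regressors. Assumptions B and D require enough switching. The average in (2) is over the time effect only.

**[d] Quantiles with interval censoring.** A duration $\tau+u$ is inspected at time $a$, and $F_{u|a}(0|a)=\kappa$. Take $p=1$ and $y=\kappa-\mathbb 1(\tau+u\le a)$, so that $G(v,a)=\kappa-F_{u|a}(-v|a)$. The conditions are as in [a]. The inspection time may have a discontinuous density and need not be independent of the duration.

## References

Armstrong, T. B., M. Kolesár, and M. Plagborg–Møller (2022): "Robust empirical Bayes confidence intervals," *Econometrica*, 90.

Aronow, P. M., and P. Lopatto (2026): "Adaptive confidence sets for binary regression without design smoothness," arXiv:2608.01309.

Bentkus, V. (2003): "On the dependence of the Berry–Esseen bound on dimension," *Journal of Statistical Planning and Inference*, 113.

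Cai, T. T., M. Low, and Z. Ma (2014): "Adaptive confidence bands for nonparametric regression functions," *Journal of the American Statistical Association*, 109.

Cattaneo, M. D., M. Jansson, and K. Nagasawa (2020): "Bootstrap–based inference for cube root asymptotics," *Econometrica*, 88.

Chen, S., and S. Khan (2003): "Rates of convergence for estimating regression coefficients in heteroskedastic discrete response models," *Journal of Econometrics*, 117.

Chen, X., W. Y. Gao, and L. Wen (2025): "ReLU–based and DNN–based generalized maximum score estimators," arXiv:2511.19121.

Delgado, M., J. Rodríguez–Poo, and M. Wolf (2001): "Subsampling inference in cube root asymptotics with an application to Manski's maximum score estimator," *Economics Letters*, 73.

Feng, H., Y. Ning, and J. Zhao (2022): "Nonregular and minimax estimation of individualized thresholds in high dimension with binary responses," *Annals of Statistics*, 50.

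Ganong, P., and S. Jäger (2018): "A permutation test for the regression kink design," *Journal of the American Statistical Association*, 113.

Giné, E., and R. Nickl (2010): "Confidence bands in density estimation," *Annals of Statistics*, 38.

Hall, P., and J. Horowitz (2013): "A simple bootstrap method for constructing nonparametric confidence bands for functions," *Annals of Statistics*, 41.

Horowitz, J. L. (1992): "A smoothed maximum score estimator for the binary response model," *Econometrica*, 60.

——— (1993): "Optimal rates of convergence of parameter estimators in the binary response model with weak distributional assumptions," *Econometric Theory*, 9.

Jun, S. J., J. Pinkse, and Y. Wan (2015): "Classical Laplace estimation for $\sqrt[3]n$–consistent estimators: improved convergence rates and rate–adaptive inference," *Journal of Econometrics*, 187.

Kim, J., and D. Pollard (1990): "Cube root asymptotics," *Annals of Statistics*, 18.

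Kotlyarova, Y., and V. Zinde–Walsh (2006): "Non– and semi–parametric estimation in models with unknown smoothness," *Economics Letters*, 93.

Lepski, O. V. (1990): "On a problem of adaptive estimation in Gaussian white noise," *Theory of Probability and Its Applications*, 35.

Liu, N., Y. Liu, Y. Sasaki, and Y. Wan (2026): "Root–$n$ asymptotically normal maximum score estimation," arXiv:2604.13399.

Low, M. G. (1997): "On nonparametric confidence intervals," *Annals of Statistics*, 25.

Manski, C. F. (1975): "Maximum score estimation of the stochastic utility model of choice," *Journal of Econometrics*, 3.

——— (1987): "Semiparametric analysis of random effects linear models from binary panel data," *Econometrica*, 55.

Pollard, D. (1993): "The asymptotics of a binary choice model," Discussion paper, Yale University.

Robins, J., and A. van der Vaart (2006): "Adaptive nonparametric confidence sets," *Annals of Statistics*, 34.

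Rosen, A. M., and T. Ura (2025): "Finite sample inference for the maximum score estimand," *Review of Economic Studies*.

van der Vaart, A., and J. Wellner (1996): *Weak Convergence and Empirical Processes*. Springer.

Wahba, G. (1983): "Bayesian 'confidence intervals' for the cross–validated smoothing spline," *Journal of the Royal Statistical Society B*, 45.

## Appendix A. Notation and preliminaries

The positive constants $c,C$ may change from line to line. They depend only on $(p,m,L,K)$, and in appendix C also on $\alpha$ and $s$. A probability bound $C/M$ is trivial for bounded $M$, so in proving one we take $M$ to exceed a suitable constant. The same applies to $\Lambda$.

Write $T_{j,h}=\mathbb E\hat T_{j,h}$, $S_h=T_{0,h}=\mathbb E\check S_h$, and $J_h=\mathbb E\hat J_h=\partial_{\vartheta^\top}S_h$. We use throughout that $\|z\|\le\sqrt p$ and that, given $w$, each $v(\vartheta)$ has a density bounded by $L$.

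**Lemma A.1.** *If $\vartheta\in\Theta$ or $\|\vartheta-\theta\|\le p^{-1/2}$, then $Q(\theta)-Q(\vartheta)\ge c\|\vartheta-\theta\|^2$. Further, $\mathbb P(\|\tilde\theta-\theta\|>\Lambda n^{-1/3})\le C/\Lambda$ for $\Lambda\ge1$.*

*Proof.* The difference $Q(\theta)-Q(\vartheta)$ is the expectation of $|G\{v(\theta),x\}|$ over the event that $a$ lies between $\theta^\top z$ and $\vartheta^\top z$. Both endpoints lie in $[-p-1,p+1]$. By assumptions A and B, the difference is at least $c\,\mathbb E\{(\vartheta-\theta)^\top z\}^2\ge c\|\vartheta-\theta\|^2$.

The functions $y[\mathbb 1\{v(\vartheta)\ge0\}-\mathbb 1\{v(\theta)\ge0\}]$ with $\|\vartheta-\theta\|\le r$ form a VC–subgraph class whose index is bounded in terms of $p$. The class has envelope $\mathfrak F=\mathbb 1\{|v(\theta)|\le\sqrt p\,r\}$. For such a class, the expected supremum of the absolute centered sample means is at most $C(\mathbb E\mathfrak F^2/n)^{1/2}$ (van der Vaart and Wellner, 1996, theorems 2.6.7 and 2.14.1). Here this is at most $C\sqrt{r/n}$. Markov's inequality gives
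$$\mathbb P(r/2<\|\tilde\theta-\theta\|\le r)\le C(nr^3)^{-1/2}.$$
Sum over $r=2^i\Lambda n^{-1/3}$, $i\ge1$. □

**Lemma A.2.** *For any $\vartheta_0\in\mathbb R^p$ and $r,h>0$, with suprema over $\|\vartheta-\vartheta_0\|\le r$,*
$$\mathbb E\sup\|\hat T_{j,h}-T_{j,h}\|^2\le\frac{C(1+r/h)^ph^{2j}}{nh},\qquad \mathbb E\sup\|\hat J_h-J_h\|^2\le\frac{C(1+r/h)^p}{nh^3}.$$

*Proof.* Let $U(\vartheta)$ be an entry of $h^{-j}(\hat T_{j,h}-T_{j,h})$ or of $h(\hat J_h-J_h)$. It is a centered sample mean of a bounded variable times $h^{-1}K^*\{v(\vartheta)/h\}$, where $K^*$ is smooth and supported in $[-1,1]$. Hence $\mathbb E(h^{|\gamma|}\partial^\gamma U)^2\le C/(nh)$ for multi–indices with $|\gamma|\le p$. On a cube of side $h$, Sobolev's inequality gives
$$\sup U^2\le C\sum_{|\gamma|\le p}h^{-p}\int(h^{|\gamma|}\partial^\gamma U)^2 .$$
Take expectations and cover the ball by $C(1+r/h)^p$ cubes. □

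**Lemma A.3.** *Let $\Lambda\ge1$ and $r=\Lambda n^{-1/3}$. There is an event $\mathcal E_\Lambda$, determined by the first half of the sample, with probability at least $1-C/\Lambda$, on which $\|\tilde\theta-\theta\|\le r$ and, for all $h\in\mathcal H$ with $h\ge r$,*
$$\|\hat J_h(\tilde\theta)-J_h(\theta)\|\le Cr/h,\qquad \|S_h(\tilde\theta)-S_h(\theta)-\hat J_h(\tilde\theta)(\tilde\theta-\theta)\|\le Cr^2/h .$$

*Proof.* By A.2, the probability that $\sup_{\|\vartheta-\theta\|\le r}\|\hat J_h-J_h\|>r/h$ for some such $h$ is at most $\sum_hC/(nhr^2)\le C\Lambda^{-3}$. Let $\mathcal E_\Lambda$ be the event that this does not happen and that $\|\tilde\theta-\theta\|\le r$, and use A.1.

If $\|\vartheta-\theta\|\le h$ and $|v(\vartheta)|\le h$, then $|G\{v(\theta),x\}|\le Ch$. So the second derivatives of $S_h$ are bounded by $Ch\cdot h\cdot h^{-3}=C/h$ on $\|\vartheta-\theta\|\le h$. Both claims follow from Taylor's theorem. □

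**Lemma A.4.** *Fix $\vartheta$, $h$, a vector $\mu$, and a matrix $R_1$ of full row rank $k_1$, with $\|\vartheta-\theta\|\le1/M$, $h_0\le h\le1/M$, and $\|\mu\|\le C/M$. Let $W=\sqrt{nh}\{\check S_h(\vartheta)-S_h(\vartheta)\}+\mu$. Then the distribution function of*
$$(R_1W)^\top\{R_1\check\Sigma_h(\vartheta)R_1^\top\}^{-1}R_1W$$
*is uniformly within $C/M$ of that of $\chi^2_{k_1}$, where $C$ does not depend on $R_1$.*

*Proof.* Let $X=h^{-1/2}yzK\{v(\vartheta)/h\}$ and $\Sigma=\operatorname{Var}X$. Then
$$\|\mathbb EX\|^2\le Ch,\qquad \mathbb E\|X\|^3\le Ch^{-1/2},\qquad \mathbb E\|X\|^4\le C/h,\qquad nh\ge M^3 .$$
Where $X\ne0$ we have $|v(\theta)|\le1$, so assumptions A and D give $cI_p\le\Sigma\le CI_p$.

Since $\check\Sigma_h(\vartheta)$ is the sample mean of $XX^\top$, Chebyshev's inequality shows that
$$(1-C/M)\Sigma\le\check\Sigma_h(\vartheta)\le(1+C/M)\Sigma$$
with probability at least $1-C/M$. On this event the statistic is within a factor $1\pm C/M$ of $(R_1W)^\top(R_1\Sigma R_1^\top)^{-1}R_1W$, whose sublevel sets are convex in $W$.

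For i.i.d. vectors with mean zero and identity variance, the normal approximation to the normalized sum has error at most $400p^{1/4}n^{-1/2}$ times the third moment of the norm, uniformly over convex sets (Bentkus, 2003). Here this is at most $C(nh)^{-1/2}\le C/M$. The total variation distance between $N(\mu,\Sigma)$ and $N(0,\Sigma)$ is at most $C/M$. Finally, multiplying a $\chi^2$ variable by $1\pm C/M$ changes its distribution function by at most $C/M$. □

## Appendix B. Theorem 1

Fix $\nu$. For real $\tau,r,t$ define
$$q(\tau,r)=\mathbb E\big[z\,G\{\tau-r,(r+\beta^\top w,w)\}\,f(r+\beta^\top w|w)\big],$$
$$\Psi_{j,h}(\tau,t)=\int u^jK_h(u)\,q(\tau,t-u)\,du,$$
where the expectation is over $w$. The substitution $a=t-u+\beta^\top w$ shows that
$$\mathbb E_{\tau,\nu}\hat T_{j,h}(t,\beta)=\Psi_{j,h}(\tau,t).$$
In particular, $B_h(\tau)=\Psi_{0,h}(\tau,\tau)$ is the value of $S_h(\theta)$ when the intercept is $\tau$. By assumptions B and C,
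$$q(r,r)=0,\qquad \|\partial_\tau^mq\|\le C,\qquad \|\partial_\tau^m\Psi_{j,h}\|\le Ch^j, \tag{7}$$
where $\partial_\tau$ acts on the first argument.

Call $t$ *rough at* $h\in\mathcal H$ if
$$\|\partial_\tau^j\Psi_{j,h}(t,t)\|>M^{-1}(nh)^{-1/2}\quad\text{for some }1\le j\le m-1 .$$
This property depends on $\nu$, but not on the data or on the true intercept.

**Lemma B.1.** *If $t$ is not rough at $h\in\mathcal H$, then $\sqrt{nh}\,\|B_h(t)\|\le C/M$.*

*Proof.* By (7) and Taylor's theorem in the first argument,
$$0=q(t-u,t-u)=\sum_{j=0}^{m-1}\frac{(-u)^j}{j!}\,\partial_\tau^jq(t,t-u)+O(|u|^m).$$
Integrating against $K_h(u)$ gives
$$\Big\|B_h(t)+\sum_{j=1}^{m-1}\frac{(-1)^j}{j!}\,\partial_\tau^j\Psi_{j,h}(t,t)\Big\|\le Ch^m .$$
Since $h\le n^{-1/(2m+1)}/M$, we have $h^m\sqrt{nh}\le1/M$. □

For the next two lemmas, let $I\subset[-1,1]$ be an interval of length $\rho$. Let $\bar{\mathbb P}$ be the joint law under which $\tau$ is uniform on $I$ and the data follow $\mathbb P_{\tau,\nu}$.

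**Lemma B.2.** *If $t\in I$ is rough at $h\in\mathcal H$, then*
$$\bar{\mathbb P}\big\{\|\hat T_{j,h}(t,\beta)\|\le\lambda_{j,h}\text{ for all }1\le j\le m-1\big\}\le C/M .$$

*Proof.* Choose $j$ and a unit vector $e$ with $e^\top\partial_\tau^j\Psi_{j,h}(t,t)>M^{-1}(nh)^{-1/2}$, and put $\lambda=\lambda_{j,h}$. Let $P$ be the Taylor polynomial of degree $m-1$ at zero of $u\mapsto e^\top\Psi_{j,h}(t+\rho u,t)$. Then
$$P^{(j)}(0)>M^{m-1}\lambda . \tag{8}$$
By (7), the Taylor remainder on $[-1,1]$ is at most $C\rho^mh^j$. Since $\rho^m\sqrt{n\rho}\le1$ and $h/\rho\le M^{-m-1}$,
$$C\rho^mh^j/\lambda=CM^m(h/\rho)^{j+1/2}\rho^m\sqrt{n\rho}\le C/M\le1 .$$
By A.2 and Chebyshev's inequality, for each $\tau$,
$$\mathbb P_{\tau,\nu}\big\{\|\hat T_{j,h}(t,\beta)-\Psi_{j,h}(\tau,t)\|>\lambda\big\}\le CM^{2m}(h/\rho)^{2j}\le C/M^2 .$$
Outside this event, $\|\hat T_{j,h}(t,\beta)\|\le\lambda$ implies that $(\tau-t)/\rho$ lies in $Z=\{u\in[-1,1]:|P(u)|\le3\lambda\}$. This has $\bar{\mathbb P}$–probability at most $|Z|$.

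It remains to bound $|Z|$, which is a standard estimate of Remez type. If $|Z|>0$, choosing points successively from the left yields $m$ points of $Z$ at mutual distances of at least $|Z|/m$. Lagrange interpolation at these points bounds every coefficient of $P$ by $C\lambda|Z|^{-(m-1)}$. Comparison with (8) gives $|Z|\le C/M$. □

**Lemma B.3.** $\bar{\mathbb P}(\hat h\text{ exists and }\tau\text{ is rough at }\hat h)\le C/M$.

*Proof.* We may assume that $\mathcal H$ is nonempty, so that $Mn^{-1/3}\le\rho$. For $h\in\mathcal H$, let $E_h$ be the set of $t\in I$ that are rough at some element of $\mathcal H$ not exceeding $h$. These sets are nonrandom and increase with $h$.

Let $h^\dagger$ be the smallest $h\in\mathcal H$ with $|E_h|>2\rho/M$, or $\infty$ if there is none. The set $E^-=\bigcup_{h<h^\dagger}E_h$ has measure at most $2\rho/M$, so $\bar{\mathbb P}(\tau\in E^-)\le2/M$. If $\tau\notin E^-$ and $\hat h<h^\dagger$, then $\tau$ is not rough at $\hat h$. It therefore suffices to show that $\bar{\mathbb P}(\hat h\text{ exists},\ \hat h\ge h^\dagger)\le C/M$ when $h^\dagger<\infty$.

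Let $U$ be the random set of $t\in E_{h^\dagger}$ such that $\|\hat T_{j,h}(t,\beta)\|\le\lambda_{j,h}$ for all $1\le j\le m-1$ and all $h\le h^\dagger$ in $\mathcal H$. By B.2 and Fubini's theorem, $\bar{\mathbb E}|U|\le C|E_{h^\dagger}|/M$. By Markov's inequality and A.1, with $\bar{\mathbb P}$–probability at least $1-C/M$ we have
$$|U|\le|E_{h^\dagger}|/2\qquad\text{and}\qquad\|\tilde\theta-\theta\|\le Mn^{-1/3}.$$
On this event, $I\subset[\tilde\tau-2\rho,\tilde\tau+2\rho]$ and $\beta$ is among the slopes examined in step 2. Hence $\hat F_{h^\dagger}\supset E_{h^\dagger}\setminus U$, which has measure greater than $\rho/M$. Since $\hat F_h$ increases with $h$, no $h\ge h^\dagger$ is selected. □

*Proof of theorem 1.* Any interval $I$ with $|I|\ge\rho$ is a union of at most $2|I|/\rho$ intervals of length $\rho$. Let $\mathcal G$ be the event that $\mathcal E_M$ occurs and that, if $\hat h$ exists, $\tau$ is not rough at $\hat h$. By A.3 and B.3,
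$$\frac1{|I|}\int_I\mathbb P_{\tau,\nu}(\mathcal G^c)\,d\tau\le C/M . \tag{9}$$
Fix $\tau$ and condition on a first half sample in $\mathcal G$. Then $\theta\in\mathcal B$, and $\|\tilde\theta-\theta\|\le Mn^{-1/3}\le1/M$.

Suppose first that $\mathcal A$ occurs, and write $h=\hat h$. By the definition of $\hat\theta$,
$$-\sqrt{nh}\,\hat J(\hat\theta-\theta)=\sqrt{nh}\{\check S_h(\tilde\theta)-S_h(\tilde\theta)\}+\mu,\qquad \mu=\sqrt{nh}\{S_h(\tilde\theta)-\hat J(\tilde\theta-\theta)\}.$$
By A.3, B.1, and $h\ge M^6n^{-1/3}$,
$$\|\mu\|\le\sqrt{nh}\,\|B_h(\tau)\|+CM^2n^{-2/3}\sqrt{n/h}\le C/M .$$
Lemma A.4 with $\vartheta=\tilde\theta$ and $R_1=R\hat J^{-1}$ shows that the conditional coverage probability is within $C/M$ of $1-\alpha$.

Suppose now that $\mathcal A$ does not occur. Since $|G(u,x)|\le L|u|$, we have $\|S_{h_0}(\theta)\|\le Ch_0$. So $\mu=\sqrt{nh_0}\,S_{h_0}(\theta)$ has norm at most $CM^{-3/2}$. By A.4 with $\vartheta=\theta$ and $R_1=I_p$, the score test accepts $\theta$ with conditional probability within $C/M$ of $1-\alpha$. Acceptance implies $R\theta\in\mathcal C$, and is equivalent to it if $k=p$.

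Thus, for every $\tau$,
$$-\varepsilon_n\le C/M+\mathbb P_{\tau,\nu}(\mathcal G^c),\qquad |\varepsilon_n|\le C/M+\mathbb P_{\tau,\nu}(\mathcal G^c)+\mathbb 1(k<p)\,\mathbb P_{\tau,\nu}(\mathcal A^c). \tag{10}$$
Integrate and use (9). □

## Appendix C. Theorem 2

**Lemma C.1.** *Let $(\tau,\nu)\in\mathcal S_s$ with $0<s\le m-1$, and let $h\le1/L$.*

*(i) $\|S_h(\theta)\|\le Ch^{s+1}$.*

*(ii) $\|J_h(\theta)+V_0\|\le Ch^{\min(s,1)}$ for a matrix $V_0\ge cI_p$.*

*(iii) If $h\le\rho\le1/(4L)$, $|t-\tau|\le3\rho$, and $\|b-\beta\|\le\rho$, then $\|T_{j,h}(t,b)\|\le C\rho h^{j+s}$ for $1\le j\le m-1$.*

*Proof.* Suppose that (a) holds. Conditioning on $w$ and substituting $a=t-u+b^\top w$ gives
$$T_{j,h}(t,b)=\int u^jK_h(u)\,V(t-u,b)\{\theta-(t-u,b)\}\,du .$$
Replace $V(t-u,b)$ by its Taylor polynomial in $u$, which has degree at most $m-2$ and error $O(h^s)$. For $1\le j\le m-1$ the polynomial part involves only the moments of $K$ of orders $1$ to $2m-2$, so it vanishes. This gives (iii). For $j=0$ and $(t,b)=\theta$, the factor in braces is $(u,0)$, and the same argument gives (i). Finally,
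$$J_h(\theta)=\int uK'(u)V(\tau-hu,\beta)\,du,\qquad \int uK'(u)\,du=-1 .$$
So (ii) holds with $V_0=V(\theta)\ge L^{-3}I_p$.

Suppose that (b) holds. For a smooth $K^*$ supported in $[-h,h]$,
$$\int K^*(u)Q(t-u,b)\,du=\mathbb E\Big\{y\int_{-\infty}^{v(t,b)}K^*(u)\,du\Big\}.$$
Differentiating in $(t,b)$ with $K^*(u)=u^jK_h(u)$ gives
$$T_{j,h}(t,b)=\int u^jK_h(u)\,\partial_\vartheta Q(t-u,b)\,du .$$
The Taylor polynomial of $\partial_\vartheta Q(t-u,b)$ in $u$ has degree at most $m-1$ and error $O(h^{s+1})$. This gives (iii), and also (i) because $\partial_\vartheta Q(\theta)=0$. Differentiating once more with $j=0$ gives (ii) with $V_0=-\partial_{\vartheta\vartheta^\top}Q(\theta)$, which is at least $cI_p$ by A.1. □

*Proof of theorem 2.* Part (i) holds because $\mathcal C\subset R\mathcal B$.

For (ii), put
$$g=\min\{\delta_n,n^{-1/(2s+3)}\}\le\rho,\qquad r=\Lambda n^{-1/3},\qquad N=m+p+1 .$$
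Then $\ell_n(s)=\{n\max(g,n^{-1/3})\}^{-1/2}$. If (6) fails, then $n^{-1/3}\le C\Lambda^{(N+6)/2}\ell_n(s)$ and the diameter bound follows from (i).

Suppose that (6) holds. Then $2r\le\rho$, and
$$2\Lambda^6n^{-1/3}\le g\Lambda^{-N}\le\rho M^{-m-1}.$$
So there is an $h_1\in\mathcal H$ with $g\Lambda^{-N}/2<h_1\le g\Lambda^{-N}$, and $h_1\ge\Lambda^5r$.

We show that $\hat h\ge h_1$ with probability at least $1-C/\Lambda$. On $\mathcal E_\Lambda$, every $(t,b)$ examined in step 2 satisfies $|t-\tau|\le3\rho$ and $\|b-\beta\|\le2r$. For such points, $h\le h_1$, and $n\ge n_0$, lemma C.1(iii) gives
$$\|T_{j,h}(t,b)\|/\lambda_{j,h}\le CM^mh^{s+1}\sqrt{nh}\le C\Lambda^{m-N}\le1/2 .$$
So $t$ can be flagged at some $h\le h_1$ only if, for some $j\ge1$ and some $h\le h_1$ in $\mathcal H$,
$$\sup_{\|b-\beta\|\le2r}\|\hat T_{j,h}(t,b)-T_{j,h}(t,b)\|>\lambda_{j,h}/2 . \tag{11}$$
By A.2, for fixed $t$ this has probability at most
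$$\sum_{h\le h_1}C\Lambda^pM^{2m}(h/\rho)^2\le C\Lambda^{p+2m-2N}\le C\Lambda^{-2}.$$
By Fubini's theorem and Markov's inequality, the set of $t\in[\tau-3\rho,\tau+3\rho]$ satisfying (11) has measure above $\rho/M$ with probability at most $CM/\Lambda^2\le C/\Lambda$. This proves the claim.

On $\mathcal E_\Lambda\cap\{\hat h\ge h_1\}$, lemmas A.3 and C.1(ii) give
$$\|\hat J+V_0\|\le C\Lambda^{-5}+C\rho^{\min(s,1)}.$$
Since $\rho\le n^{-1/(2m+1)}$, for $n\ge n_0$ and large $\Lambda$ the event $\mathcal A$ occurs and $\|\hat J^{-1}\|\le C$. Given the first half of the sample, $\operatorname{tr}\check\Sigma_{\hat h}(\tilde\theta)$ has expectation at most $C$, so it exceeds $\Lambda$ with probability at most $C/\Lambda$. If it does not, then
$$\operatorname{diam}\mathcal C\le C\Lambda^{1/2}(nh_1)^{-1/2}\le C\Lambda^{(N+1)/2}\ell_n(s).$$

For (iii), lemma C.1(i) gives $\sqrt{nh}\,\|B_h(\tau)\|\le Ch^m\sqrt{nh}\le C/M$ for every $h\in\mathcal H$. The derivation of (10) used the absence of roughness only through this inequality. So (10) holds with $\mathcal E_M$ in place of $\mathcal G$. □

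## Appendix D. Theorem 3

All structures in this appendix have $y\in\{-1,1\}$ and the regressor distribution of $\nu_0$. Constants depend only on $(p,m)$. Write $e=(e_1,e_{-1})$, $I=[-\delta_n/2,\delta_n/2]$, and $v=\tau-a$. For $0<\Delta\le1/2$ let $D=\Delta e^\top z$. Moving the parameter from $(\tau,0)$ to $(\tau,0)+\Delta e$ changes the index from $v$ to $v+D$.

**Lemma D.1.** *Let $\xi\sim\Pi$ index structures $\nu_\xi$ and $\nu'_\xi$ in the model, with slopes $0$ and $\Delta e_{-1}$. These and $\Delta$ may depend on $n$. Suppose that for each $\tau\in I$ the mixtures $\int\mathbb P_{\tau,\nu_\xi}\,d\Pi$ and $\int\mathbb P_{\tau+\Delta e_1,\nu'_\xi}\,d\Pi$ are within $\zeta$ in total variation. Then*
$$\frac1{\delta_n}\int_I\int\mathbb P_{\tau,\nu_\xi}(\operatorname{diam}\mathcal C_n\ge\Delta)\,d\Pi\,d\tau\ge1-2\alpha-\zeta-o(1).$$

*Proof.* Apply (2) to $(\nu_\xi,I)$ and to $(\nu'_\xi,I+\Delta e_1)$, and integrate over $\xi$. On average over $\tau$, the set misses $e_1\tau$ under the first mixture with probability at most $\alpha+o(1)$. The same bound applies to missing $e_1\tau+\Delta$ under the second mixture. Passing from the second mixture to the first costs at most $\zeta$. A set containing both points has diameter at least $\Delta$. □

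Since $(\log\cosh)''\le1$, the Kullback–Leibler divergence between $\pm1$ variables with means $\tanh l$ and $\tanh l'$ is at most $(l-l')^2/2$. By Pinsker's inequality, samples of size $2n$ with conditional means $\tanh l(x)$ and $\tanh l'(x)$ are at total variation distance at most
$$\big[n\,\mathbb E\{l(x)-l'(x)\}^2\big]^{1/2}. \tag{12}$$

Fix a smooth $\psi\ge0$ supported in $[-1,1]$ with $\sum_{i\in\mathbb Z}\psi(u-i)=1$, so that $\psi(0)=1$. For $0<r\le1$ define
$$b_i(t)=\frac{\mathbb 1(|t-ir|\ge4r)}{t-ir},\qquad \omega_t(a)=\sum_ib_i(t)\,\psi(a/r-i),$$
where sums run over the integers with $|ir|\le p+2$, and $0/0=0$. Note that $|\omega_t|\le1/(4r)$ and $\sum_ib_i^2(t)\le C/r^2$.

**Lemma D.2.** *If $|t-\tau|\le r$ and $\sqrt p\,\Delta\le r$, then*
$$\mathbb E\big[(v+D)\exp\{-D\omega_t(a)\}-v\big]^2\le C\Delta^2r .$$

*Proof.* If $\psi(a/r-i)\ne0$, then $|t-ir-v|\le2r$. When $|v|\ge6r$, every such $i$ has $|t-ir|\ge\max(4r,2|v|/3)$ and $|1-vb_i(t)|\le3r/|v|$. Combining this with $|\omega_t|\le1/(4r)$ for $|v|<6r$, we obtain
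$$|\omega_t|\le\frac C{\max(r,|v|)},\qquad |1-v\omega_t|\le\frac{Cr}{\max(r,|v|)}$$
on the support of $a$. The expression in square brackets equals
$$D(1-v\omega_t)+v\{\exp(-D\omega_t)-1+D\omega_t\}+D\{\exp(-D\omega_t)-1\}.$$
Since $|D|\le r$, each term is at most $C\Delta r/\max(r,|v|)$ in absolute value. Square and integrate. □

*Proof of theorem 3.* We give three constructions. In each, $\Delta=\epsilon(nr)^{-1/2}$ for some $r\ge n^{-1/3}$, so that $\sqrt p\,\Delta\le r$ for small $\epsilon$. We show that the distance in D.1 is at most $C\epsilon$, and then choose $\epsilon$ with $C\epsilon\le\zeta$.

*The window.* Let $r=\max(\delta_n,n^{-1/3})$. Compare $\nu_0$ with the structure that has slope $\Delta e_{-1}$ and
$$G(u,x)=\tanh\big[u\exp\{-D\omega_0(a)\}\big].$$
Since $|D\omega_0|\le1/4$, this structure is in the model for $L\ge L_0$. Every $\tau\in I$ satisfies $|\tau|\le r$. By D.2 with $t=0$ and (12), the distance is at most $C\Delta\sqrt{nr}=C\epsilon$.

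*Smoothness in the error.* Let $r=n^{-1/(2m+1)}$, so that $\Delta=\epsilon r^m$. Compare $\nu_0$ with the structure that has slope $\Delta e_{-1}$ and
$$G(u,x)=\tanh\big[u-D\{1-\psi(u/r)\}\big].$$
For small $\epsilon$, the argument of $\tanh$ vanishes at $u=0$, has first derivative in $[1/2,3/2]$, and has bounded derivatives of orders up to $m$. So this structure is in the model. At $u=v+D$ the argument equals $v+D\psi\{(v+D)/r\}$. By (12), the distance is again at most $C\Delta\sqrt{nr}=C\epsilon$.

The larger of these two values of $\Delta$ is $\epsilon\ell_n(m-1)$. Using the corresponding construction for each $n$ in D.1, with $\Pi$ degenerate, proves (i).

*Smoothness in the regressors.* Let $r=n^{-1/(2s+3)}$, so that $\Delta=\epsilon r^{s+1}$. Under $\Pi$, let the $\xi_i$ be independent with density $\cos^2(\pi\xi/2)$ on $[-1,1]$. Both $\nu_\xi$ and $\nu'_\xi$ have
$$G(u,x)=\tanh\big[u\exp\{\gamma_\xi(x)\}\big],\qquad \gamma_\xi(x)=r^s\,e^\top z\sum_i\xi_i\psi(a/r-i).$$
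Since $|\gamma_\xi|\le\sqrt p$, these structures are in the model. For $s>0$, the Hölder norm of order $s$ of $\gamma_\xi(\cdot,w)$ is at most $C$. Also, $\Gamma$ is a smooth function of $(v,\gamma_\xi)$ and $f$ is constant on the relevant range. Hence condition (a) holds, and $(\tau,\nu_\xi)\in\mathcal S_s$ for all $\tau\in I$ and $L\ge L_0$. Taking $\xi=0$ shows the same for $\nu_0$.

Fix $\tau\in I$ and let $d_i=\Delta r^{-s}b_i(\tau)$. Then
$$\|d\|^2\le C\Delta^2r^{-2s-2}=C\epsilon^2,\qquad \gamma_{\xi-d}=\gamma_\xi-D\omega_\tau .$$
The square root of the density of $\xi_i$ is Lipschitz with compact support, and squared Hellinger distance is subadditive over products. So the laws of $\xi$ and $\xi-d$ are within $C\|d\|\le C\epsilon$ in total variation. Replacing $\xi$ by $\xi-d$ in the second mixture of D.1 therefore changes that mixture by at most $C\epsilon$.

After this replacement, for each $\xi$ the arguments of $\tanh$ in the two mixtures differ by
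$$\exp(\gamma_\xi)\big[(v+D)\exp(-D\omega_\tau)-v\big].$$
By D.2 with $t=\tau$ and (12), the remaining distance is at most $C\Delta\sqrt{nr}=C\epsilon$.

The larger of the values of $\Delta$ in the first and third constructions is $\epsilon\ell_n(s)$. Apply D.1 to the corresponding construction for each $n$, and bound the average by the supremum over $\mathcal S_s$. This proves (ii). □
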